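# Large eigenvalues of matrix-valued U-statistics of order 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the spectrum of a degenerate U-statistic of order 2 with bounded $d\times d$ Hermitian kernels is close, in Hausdorff distance, to an explicit deterministic set. This set is built from the block operator of the kernels and its Kikuchi lifts, and the error does not involve the norm of that operator. With lifts of order less than $p$, the error is $d^{1/2p}$ times a Bernstein-type expression. The exponent is optimal for every $p$.

## 1. Introduction.

The moments of a real-valued degenerate U-statistic of order 2 are described by the inequalities of Giné, Latała and Zinn [9], which Adamczak [1] extended to higher orders and to Banach spaces. Explicit bounds in the spectral norm were obtained by Minsker and Wei [12]. For a Rademacher chaos $U=\sum_{i<j}\varepsilon_i\varepsilon_jA_{ij}$ with Hermitian $d\times d$ coefficients $A_{ij}=A_{ji}$, their Khintchine inequality and decoupling give
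$$
c\max(\sigma,\|G\|)\le \mathbb E\|U\|\le C\log(ed)\max(\sigma,\|G\|).\tag{1.1}
$$
Here $\sigma^2=\|\sum_{i\ne j}A_{ij}^2\|$, and $G$ is the block matrix $(A_{ij})$ with zero diagonal. For scalars, $\|G\|\le\sigma$. Example 1 in [12] shows that for matrices $\|G\|$ can be far larger than $\sigma$.

This raises a question: *what feature of $U$ does the matrix $G$ describe, if it is not the variance?* We show that it describes the positions of the large eigenvalues, and that these positions are essentially not random. The simplest case of our result is
$$
\mathbb E\, d_H\big(\operatorname{spec}U,\ \{0\}\cup\operatorname{spec}G\big)\le C d^{1/4}\sigma,
$$
where $d_H$ is the Hausdorff distance. The exponent $1/4$ cannot be lowered, because $U$ may have eigenvalues that $G$ misses. These are located by higher lifts of $G$. Adding the lifts one at a time reduces the exponent to $1/6,1/8,\dots$, until only logarithmic factors remain. The result holds for all bounded degenerate kernels, with constants independent of the sample size.

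The lifts are operator-valued versions of the Kikuchi matrices of Wein, El Alaoui and Moore [13]; see also Hastings [10]. Hausdorff approximations of the spectrum are known for sums of independent matrices that are close to a Gaussian or free model [2, 6]. For matrix chaos, the logarithm in (1.1) is removed in [4] when an additional parameter is small, and sharp norms of graph matrices and related structured models are studied in [14]. We make no smallness or structural assumption.

Our proofs treat $U$ as a multiplication operator on vector-valued functions of low degree. Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3] developed this viewpoint for norms of Gaussian series. The main observation here is that, in order 2, the contribution of $G$ is exactly the part of the operator that preserves the degree.

## 2. Notation and background material.

We write $\mathbb H^d$ for the Hermitian $d\times d$ matrices, $|\cdot|$ for Hilbert norms, and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. For a random vector, $\|\psi\|_2^2=\mathbb E|\psi|^2$. The endpoints of the spectrum of a self-adjoint operator are $\lambda_{\min}$ and $\lambda_{\max}$. The letter $C$ denotes an absolute constant whose value may change from line to line.

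The results are stated in Section 3, compared with earlier bounds in Section 4, and proved in Section 5.

### 2.1. Background on U-statistics.

Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $P$ on a countably generated measurable space $\mathcal S$. Let $H_{ij}:\mathcal S^2\to\mathbb H^d$ be bounded measurable kernels such that $H_{ii}=0$, $H_{ij}(x,y)=H_{ji}(y,x)$, and $\mathbb EH_{ij}(x,X_j)=0$ for all $x$. We study
$$
U=\sum_{i<j}H_{ij}(X_i,X_j),
$$
which is half of the statistic $U_n$ in [12]. Set
$$
\sigma^2=\Big\|\sum_{i\ne j}\mathbb EH_{ij}^2(X_i,X_j)\Big\|,\qquad B^2=\sup_{i,x}\Big\|\sum_j\mathbb EH_{ij}^2(x,X_j)\Big\|,\qquad M=\sup_{i,j,x,y}\|H_{ij}(x,y)\|,
$$
$$
\omega_p=p\,\sigma+p^{3/2}B+p^2M.
$$
We assume $\sigma>0$ and often use $\omega_{kp}\le k^2\omega_p$ for $k\ge1$. The Rademacher chaos corresponds to uniform signs and $H_{ij}(x,y)=xyA_{ij}$. In that case $M\le B\le\sigma$.

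Every $\psi\in\mathcal H:=L^2(P^n;\mathbb C^d)$ has an orthogonal Hoeffding decomposition $\psi=\sum_{T\subseteq[n]}\psi_T$, where $\psi_T$ depends on $X_T=(X_i)_{i\in T}$ and is centered in each of these variables [8]. The components with $|T|=l$ span the space $\mathcal H_l$ of functions that are *homogeneous of degree $l$*. Let $\pi_l$ be the projection onto $\mathcal H_l$, and define $\pi_{\le l}$, $\pi_{\ge l}$, $\pi_{>l}$ accordingly. The same terminology applies to operator-valued functions.

A bounded random matrix $F$ acts on $\mathcal H$ by multiplication. The symbol $\|F\|$ denotes its random spectral norm, whereas the norm of a product containing a projection $\pi$ is the operator norm on $\mathcal H$. For $Z\subseteq[n]$, the function $F^{x_Z}$ is obtained by fixing $X_Z=x_Z$.

### 2.2. The block operator and its lifts.

**Definition 2.1.** The self-adjoint operator $G_l$ on $\mathcal H_l$ is given by
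$$
(G_l\psi)_T=\sum_{i\in T}\sum_{j\notin T}\mathbb E_j\big[H_{ij}(X_i,X_j)\,\psi_{(T\setminus\{i\})\cup\{j\}}\big],
$$
where $\mathbb E_j$ integrates out $X_j$. We put
$$
G=G_1,\qquad \mathbf G=\bigoplus_lG_l,\qquad \Sigma_p=\bigcup_{0\le l<p}\operatorname{spec}G_l .
$$

Thus $G_0=0$ and $\Sigma_2=\{0\}\cup\operatorname{spec}G$. For a Rademacher chaos, $G_l$ is the block matrix indexed by $l$-subsets of $[n]$ whose $(T,T')$ block is $A_{ij}$ if $T\triangle T'=\{i,j\}$, and zero otherwise. In particular, $G$ is the matrix in (1.1).

The Hilbert–Schmidt norm of $G$ is at most $\sqrt d\,\sigma$. For $\psi\in\mathcal H_l$ and $|K|=l-1$, regard $\psi^K=\sum_{j\notin K}\psi_{K\cup\{j\}}$, with $X_K$ fixed, as an element of $\mathcal H_1$. Then $\langle\psi,G_l\psi\rangle=\sum_K\mathbb E\langle\psi^K,G\psi^K\rangle$ and $\sum_K\mathbb E\|\psi^K\|_2^2=l\|\psi\|_2^2$. Hence
$$
\|G\|\le\sqrt d\,\sigma,\qquad l\,\lambda_{\min}(G)\preceq G_l\preceq l\,\lambda_{\max}(G).\tag{2.1}
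$$

## 3. Main results.

### 3.1. Location of the spectrum.

**Theorem 3.1.** *Let $p\ge1$ and $r\ge\log(ed)$ be integers.*

*(a) For every $\delta>0$, the expected number of eigenvalues of $U$ at distance at least $\delta$ from $\Sigma_p$ is at most*
$$
d\,(C\omega_p/\delta)^{2p}.
$$
*For a Rademacher chaos, $\omega_p$ can be replaced here by $p\sigma$.*

*(b) With probability at least $1-e^{-r}$, every point of $\Sigma_r$ lies within $C\omega_r$ of an eigenvalue of $U$.*

*(c) Consequently,*
$$
\big(\mathbb E\,d_H(\operatorname{spec}U,\Sigma_p)^p\big)^{1/p}\le C\,d^{1/2p}\big(p\,\sigma+p^{3/2}B+p^2M\big).
$$

*Proof.* See Section 5.2. ∎

Comparing the endpoints of the two sets gives a two-sided moment inequality with leading constant one.

**Corollary 3.1.** *For every integer $p\geq1$,*
$$
\Big(\mathbb E\,\Big|\,\|U\|-\max_{l<p}\|G_l\|\,\Big|^p\Big)^{1/p}\le Cd^{1/2p}\omega_p .
$$
*The same holds with $\lambda_{\max}$ in place of both norms.*

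For $p\ge\log d$ the factor $d^{1/2p}$ is bounded. The fluctuations of $\|U\|$ are therefore at most of order $\omega_{\log(ed)}$, however large $G$ is.

Now suppose that $H_{ij}=H$ for all $i\neq j$, and define $(\mathcal T\varphi)(x)=\mathbb EH(x,X_1)\varphi(X_1)$ on $L^2(P;\mathbb C^d)$. This operator annihilates constants, and $G$ is the tensor product of $\mathbf 1\mathbf 1^T-I_n$ with its restriction to centered functions. Since $\|\mathcal T\|\le M$ and $B\le\sqrt nM$, the case $p=2$ gives the following.

**Corollary 3.2.** *For a classical degenerate U-statistic,*
$$
\mathbb E\,d_H\Big(\operatorname{spec}\frac U{n-1},\ \operatorname{spec}\mathcal T\Big)\le Cd^{1/4}\Big(\|\mathbb EH^2(X_1,X_2)\|^{1/2}+\frac M{\sqrt n}\Big).
$$

In the scalar theory, the eigenvalues of $\mathcal T$ are weights of independent chi-square variables in the limit law. In high dimension, the large ones appear as eigenvalues of the normalized statistic itself.

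### 3.2. Matrix Rademacher chaos.

The following family shows that the exponent $1/2p$ is optimal for every $p$. Its first member has the coefficients of Example 1 in [12].

**Example 1.** Let $k\ge1$, $n\ge2k$ and $d=\binom nk$, and index an orthonormal basis $(e_T)$ by the $k$-subsets of $[n]$. Put $A_{ij}e_T=e_{T\triangle\{i,j\}}$ if exactly one of $i,j$ belongs to $T$, and $A_{ij}e_T=0$ otherwise. Then, for every choice of signs,
$$
\sigma^2=2k(n-k),\qquad\|G\|=n-k,\qquad\|U\|=k\|G\|,\qquad d_H(\operatorname{spec}U,\Sigma_k)\ge\tfrac14d^{1/2k}\sigma .
$$

**Example 2.** Let $A_{ij}=I_d/n$. As $n\to\infty$, we have $\omega_p\to p$ and $\liminf\mathbb E\,d_H(\operatorname{spec}U,\Sigma_p)\ge p-2$. So the order $p\sigma$ in part (c) cannot be improved when $p\ge\log d$.

Both examples are verified in Section 5.3. When $\|G\|$ exceeds $\sigma$ by a power of the dimension, the logarithm in (1.1) can be replaced by an integer.

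**Corollary 3.3.** *Fix $0<\alpha<1/2$. For any sequence of Rademacher chaoses with $d\to\infty$ and $\|G\|\ge d^\alpha\sigma$,*
$$
1\le\liminf\frac{\mathbb E\|U\|}{\|G\|}\le\limsup\frac{\mathbb E\|U\|}{\|G\|}\le\Big\lfloor\frac1{2\alpha}\Big\rfloor .
$$
*The upper bound is attained whenever $1/(2\alpha)$ is not an integer.*

*Proof.* Let $k=\lfloor1/(2\alpha)\rfloor$. Apply (2.1) and Corollary 3.1 with $p=k+1$, noting that $d^{1/2p}=o(d^\alpha)$. In Example 1 the ratio $\|G\|/\sigma$ has order $d^{1/2k}$, which eventually exceeds $d^\alpha$ if $k<1/(2\alpha)$. ∎

## 4. Relation to known moment inequalities.

Theorem 3.1 and Lemma 3.4 in [12] determine the moments of $\|U\|$ up to powers of the moment order and of $\log d$. For a Rademacher chaos, our part (a) and (2.1) recover the upper bound in (1.1). They also explain the factor $\log d$ in front of $\|G\|$: it is the number of lifts that can contribute. Theorem 4.1 in [12] bounds upper deviations of $\|U\|$ through a parameter that still contains the block matrix. The error in Corollary 3.1 does not contain it.

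Theorem 2.5 in [4], with decoupling, gives
$$
\mathbb E\|U\|\le C\big(\max(\sigma,\|G\|)+v\log^2(d+n)\big).
$$
Here $v$ is a maximum of norms of certain flattenings and satisfies $v^2\ge\sum_j\|A_{ij}\|_{\mathrm F}^2$. When $v$ is small, this determines the norm up to a constant. In Example 1 with fixed $k\ge2$ one has $v\ge\|G\|$, so the bound does not improve on (1.1). Corollary 3.1 with $p=k+1$ determines the norm there up to a factor $1+o(1)$.

Our theorem has two limitations. Unlike [12], it requires bounded kernels. It also does not resolve the spectrum below the scale $\omega_{\log(ed)}$, so it complements [4] when $\|G\|$ is at most of order $\sigma$.

## 5. Proofs.

### 5.1. Tools from probability theory and operator theory.

Throughout, the index sets $I,J,Z,K$ appearing in a sum are pairwise disjoint.

Let $\Phi=\sum_{|S|=m}\Phi_S$ be bounded and homogeneous of degree $m$, with values in the operators from a finite-dimensional Hilbert space to another Hilbert space. For $a+b+c=m$, set
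$$
[\Phi]_{abc}=\sup\Big|\sum_{I,J}\mathbb E\langle\varphi_I,\Phi^{x_Z}_{I\cup J\cup Z}\psi_J\rangle\Big|.
$$
The supremum is over $|Z|=c$, all $x_Z$, and functions $\varphi,\psi$ of unit $L^2$ norm that are homogeneous of degrees $a$ and $b$.

**Lemma 5.1.** *If $\varphi,\psi$ have degree at most $L$, then*
$$
\mathbb E\langle\varphi,\Phi\psi\rangle=\sum_{a+b+c=m}\ \sum_{|I|=a,\,|J|=b,\,|Z|=c,\,K}\mathbb E\langle\varphi_{I\cup Z\cup K},\Phi_{I\cup J\cup Z}\psi_{J\cup Z\cup K}\rangle .
$$
*The inner sum has modulus at most*
$$
\tbinom La^{1/2}\tbinom Lb^{1/2}\tbinom Lc\,[\Phi]_{abc}\|\varphi\|_2\|\psi\|_2.
$$
*For Rademacher variables it vanishes when $c>0$.*

*Proof.* The expectation $\mathbb E\langle\varphi_{T'},\Phi_S\psi_T\rangle$ vanishes if some index belongs to exactly one of $T',S,T$. This gives the expansion. For signs it also vanishes if an index belongs to all three sets.

Condition on $X_{Z\cup K}$, apply the definition of $[\Phi]_{abc}$, and use Cauchy–Schwarz in $Z$, $K$ and $X_{Z\cup K}$. Each $\|\varphi_T\|_2^2$ is counted at most $\binom La\binom Lc$ times, and each $\|\psi_T\|_2^2$ at most $\binom Lb\binom Lc$ times. ∎

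For $m=1$ and $\psi$ of degree less than $L$, the lemma reads
$$
\Big\|\sum_j\Phi_j\psi\Big\|_2\le\Big(\sqrt L\,\Big\|\sum_j\mathbb E\Phi_j^*\Phi_j\Big\|^{1/2}+\sqrt L\,\Big\|\sum_j\mathbb E\Phi_j\Phi_j^*\Big\|^{1/2}+L\sup_{j,x}\|\Phi_j(x)\|\Big)\|\psi\|_2.\tag{5.1}
$$

In the remaining lemmas, $s$ is a positive integer.

**Lemma 5.2.** *If $\Phi$ is $\mathbb H^d$-valued of degree at most 3 and $\|\pi_{\le3s}\Phi\pi_{\le3s}\|\le t$, then $\Pr(\|\Phi\|>et)\le de^{-2s}$.*

*Proof.* For a constant vector $u$, we have $\Phi^su=(\pi_{\le3s}\Phi\pi_{\le3s})^su$. Hence $\mathbb E\operatorname{tr}\Phi^{2s}\le dt^{2s}$, and Markov's inequality applies. ∎

**Lemma 5.3.** *For $|Z|\le s$ and every $x_Z$,*
$$
\|(U-\mathbf G)\pi_{\le s}\|+\|(U-U^{x_Z})\pi_{\le s}\|\le C\omega_s .
$$
*For a Rademacher chaos, the first term is at most $Cs\sigma$.*

*Proof.* Apply Lemma 5.1 to $U$ with $L=s+2$. The term $(a,b,c)=(1,1,0)$ is exactly $\langle\varphi,\mathbf G\psi\rangle$. For the other terms, Cauchy–Schwarz gives
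$$
[U]_{200},\,[U]_{020}\le\sigma,\qquad[U]_{101},\,[U]_{011}\le B,\qquad[U]_{002}\le M.
$$
This proves the claims about $U-\mathbf G$.

In $U-U^{x_Z}$, the pairs inside $Z$ contribute at most $s^2M$. The rest consists of at most $2s$ sums $\pm\sum_{j\notin Z}H_{ij}(y,X_j)$, with $i\in Z$ and $y\in\{X_i,x_i\}$. By (5.1), applied conditionally on $X_Z$, each contributes at most $C(\sqrt sB+sM)$. ∎

The next bound is a propagation estimate in the spirit of Combes and Thomas [7].

**Lemma 5.4.** *Let $w\ge\|(U-\mathbf G)\pi_{\le s}\|$, $0\le a<b\le s+1$ and $j=\lceil(b-a)/2\rceil$. Then*
$$
\|\pi_{\ge b}\,e^{\mathrm itU}\pi_{\le a}\|\le(w|t|)^j/j!\,.
$$

*Proof.* Let $Q_0=I$ and $Q_k=\pi_{>a+2k-2}$ for $1\le k\le j$. Note that $a+2j-2\le b-1\le s$. Since $U$ raises the degree by at most 2 and $\mathbf G$ preserves it,
$$
Q_kU(I-Q_k)=Q_k(U-\mathbf G)(I-Q_k)Q_{k-1}.
$$
For $\psi$ of degree at most $a$, put $\phi_k(t)=Q_ke^{\mathrm itU}\psi$. For $k\ge1$, we have $\phi_k(0)=0$ and $\|\phi_k'-\mathrm iQ_kUQ_k\phi_k\|_2\le w\|\phi_{k-1}\|_2$. As $Q_kUQ_k$ is self-adjoint, Duhamel's formula gives $\|\phi_k(t)\|_2\le w\big|\int_0^t\|\phi_{k-1}(u)\|_2\,du\big|$. Induction on $k$ finishes the proof. ∎

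### 5.2. Proof of Theorem 3.1.

#### 5.2.1. Proof of part (a).

By Lemma 5.3, $w=C\omega_p$ bounds $\|(U^{x_Z}-\mathbf G)\pi_{\le2p}\|$ for all $|Z|\le2p$. For a Rademacher chaos only $Z=\emptyset$ will be needed, and we take $w=Cp\sigma$. Put $h=2\delta/5$ and $\eta=w/h$. We may assume $\eta\le1$, since otherwise the claim is trivial.

Let $f$ be the convolution of $1_{[-3/4,3/4]}$ with $p$ uniform densities on $[-\frac1{4p},\frac1{4p}]$. Then
$$
1_{[-1/2,1/2]}\le f\le1_{[-1,1]},\qquad\int|f^{(j)}|^2\le2(4p)^{2j}\quad(0\le j\le p).
$$
For $E\in\mathbb R$, let $F=f((U-E)/h)$, and let $F_m$ be its homogeneous part of degree $m$. Call $E$ *admissible* if $\operatorname{dist}(E,\Sigma_p)\ge2h$.

**Step 1: spectral projections at admissible points.** Let $E$ be admissible, $|Z|\le 2p$, and $\Pi=1_{[E-h,E+h]}(U^{x_Z})$. For $a<p$, the operator $\mathbf G-E$ is invertible on the range of $\pi_{\le a}$, with inverse of norm at most $1/(2h)$. Moreover,
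$$
\Pi(\mathbf G-E)\pi_{\le a}=(U^{x_Z}-E)\Pi\pi_{\le a}-\Pi\pi_{\le a+2}(U^{x_Z}-\mathbf G)\pi_{\le a}.
$$
Thus $2h\|\Pi\pi_{\le a}\|\le h\|\Pi\pi_{\le a}\|+w\|\Pi\pi_{\le a+2}\|$. Iterating gives $\|\Pi\pi_{\le a}\|\le\eta^{(p-a)/2}$, which also holds trivially for $a\ge p$. Since $F^{x_Z}=\Pi F^{x_Z}\Pi$,
$$
\|\pi_aF^{x_Z}\pi_b\|\le\eta^{p-(a+b)/2}.\tag{5.2}
$$

**Step 2: a fourth moment bound.** We now pass from smallness under all restrictions to a fourth moment, as is done for scalar functions in global hypercontractivity [11]. Let $E$ be admissible, $a+b+c=m<2p$ and $|Z|=c$. The function
$$
\Psi=\Big(\prod_{i\in Z}(1-\mathbb E_i)F\Big)^{x_Z}
$$
is a signed sum of $2^c$ averages of functions $F^{y_Z}$. So (5.2) gives $\|\pi_a\Psi\pi_b\|\le2^c\eta^{p-m/2}$. Its Hoeffding components are $\Psi_S=F^{x_Z}_{S\cup Z}$ for $S$ disjoint from $Z$, and zero otherwise.

Let $\varphi\in\mathcal H_a$, $\psi\in\mathcal H_b$, and let $T$ be an independent uniformly random subset of $[n]$. Then
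$$
\sum_{I,J}\mathbb E\langle\varphi_I,\Psi_{I\cup J}\psi_J\rangle=2^{a+b}\,\mathbb E\Big\langle\sum_{I\subseteq T}\varphi_I,\ \Psi\sum_{J\subseteq T^c}\psi_J\Big\rangle .
$$
Therefore $[F_m]_{abc}\le2^m\eta^{p-m/2}$. Lemma 5.1 with $L=2m$ yields $\|F_m\pi_m\|\le C^m\eta^{p-m/2}$; for signs, only the terms with $c=0$ enter. Applying this to the columns of $F_m$, we get
$$
\mathbb E\operatorname{tr}F_m^4\le C^m\eta^{2p-m}\,\mathbb E\operatorname{tr}F_m^2.\tag{5.3}
$$

**Step 3: a second moment bound.** Let $0\le m\le2p$, $j=\lceil m/2\rceil$, and let $u$ be a constant unit vector. By Plancherel's theorem in $E$ and Lemma 5.4 (which is not needed for $m=0$),
$$
\int_{\mathbb R}\|\pi_{\ge m}Fu\|_2^2\,\frac{dE}h=\frac1{2\pi}\int|\hat f(t)|^2\,\|\pi_{\ge m}e^{\mathrm itU/h}u\|_2^2\,dt\le\frac{\eta^{2j}}{j!^2}\int|f^{(j)}|^2\le2e^{8p}\eta^m.
$$
Summing over an orthonormal basis gives
$$
\int_{\mathbb R}\mathbb E\operatorname{tr}\Big(\sum_{k\ge m}F_k\Big)^2\frac{dE}h\le2de^{8p}\eta^m.\tag{5.4}
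$$
By orthogonality, the same bound holds with $F_m$ in place of the sum.

**Step 4: counting eigenvalues.** Let $N_E$ be the number of eigenvalues of $U$ in $[E-h/2,E+h/2]$. Each corresponding unit eigenvector satisfies $\langle v,Fv\rangle=1$. So either the degrees below $2p$ or the remaining degrees contribute at least $1/2$ to this inner product. By Jensen's inequality and the triangle inequality for the Schatten 4-norm,
$$
N_E\le16(2p)^3\sum_{m<2p}\operatorname{tr}F_m^4+4\operatorname{tr}\Big(\sum_{m\ge2p}F_m\Big)^2.
$$
Take expectations and integrate over admissible $E$ against $dE/h$. By (5.3) and (5.4), the right side gives at most $d(C\eta)^{2p}$. On the left side, every eigenvalue at distance at least $\delta=5h/2$ from $\Sigma_p$ contributes 1. This proves (a). ∎

#### 5.2.2. Estimates needed for part (b).

We first show that a point of $\Sigma_r$ is close to the spectrum with a probability that is not too small. We then prove that its distance to the spectrum concentrates.

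**Lemma 5.5.** *If $r\ge\log(ed)$ and $E\in\Sigma_r$, then $\Pr\big(\operatorname{dist}(E,\operatorname{spec}U)\le C\omega_r\big)\ge e^{-4r}$.*

*Proof.* Choose $l<r$ and a unit vector $\psi\in\mathcal H_l$ with $\|(G_l-E)\psi\|_2\le\omega_r$. By Lemma 5.3, $\|(U-E)\psi\|_2\le w:=C\omega_r$. Let $\chi$ be the indicator of the event $\operatorname{dist}(E,\operatorname{spec}U)\le2w$. Outside this event $|(U-E)\psi|\ge2w|\psi|$, so $\mathbb E\chi|\psi|^2\ge3/4$.

Write $|\psi|^2=\sum_{|Z|\le l}\phi_Z$, where $\phi_Z=\sum_{I,J}\langle\psi_{Z\cup I},\psi_{Z\cup J}\rangle$. Put $n_{Z,I}=\mathbb E[|\psi_{Z\cup I}|^2\mid X_Z]$. Given $X_Z$, terms of $\phi_Z$ with different unions $I\cup J$ are orthogonal, each union occurs at most $4^l$ times, and the $(I,J)$ term has second moment at most $n_{Z,I}n_{Z,J}$. Hence
$$
\mathbb E[|\phi_Z|^2\mid X_Z]^{1/2}\le2^l\sum_In_{Z,I}.
$$
Let $q=\sup_{|Z|\le l,\,x_Z}\mathbb E\chi^{x_Z}$. Since $\sum_{Z,I}\mathbb En_{Z,I}=2^l$, conditional Cauchy–Schwarz gives $3/4\le4^l\sqrt q$. Thus $\mathbb E\chi^{x_Z}\ge2e^{-4r}$ for some $Z$ and $x_Z$.

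Finally, Lemmas 5.2 and 5.3 show that $\|U-U^{x_Z}\|\le C\omega_r$ outside an event of probability at most $de^{-6r}\le e^{-4r}$. Weyl's inequality completes the proof. ∎

Let $X'$ be an independent copy of $X$, with expectation $\mathbb E'$. A superscript $(i)$ means that $X_i$ is replaced by $X_i'$. Put
$$
D_i=U-U^{(i)},\qquad\Theta=\|U\|_{\mathrm F}^2+\sum_i\|D_i\|_{\mathrm F}^2 .
$$

**Lemma 5.6.** *The following bounds hold:*

*(i) $\Pr(\max_i\|D_i\|>C\omega_s/s)\le2de^{-2s}$;*

*(ii) $\Pr\big(\sup_{|v|=1}\sum_i\mathbb E'\langle v,D_iv\rangle^2>C\omega_s^2/s\big)\le de^{-2s}$;*

*(iii) $\mathbb E\Theta^2\le Cd^2\omega_1^4$.*

*Proof.* (i) Given $X_i$ and $X_i'$, the matrix $D_i$ is homogeneous of degree one. Applying (5.1) $s$ times gives $\mathbb E\operatorname{tr}D_i^{2s+2}\le\rho^{2s}\,\mathbb E\operatorname{tr}D_i^2$, where $\rho=C\omega_s/s\ge\sigma$. Since $\sum_i\mathbb E\operatorname{tr}D_i^2\le2d\sigma^2$, Markov's inequality at level $e\rho$ proves the claim.

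(ii) Adding a skew-Hermitian matrix to a kernel does not change the real part of its quadratic form. We use this freedom to remove the large eigenvalues of $G$.

Define $h_i(x):\mathcal H_1\to\mathbb C^d$ by $h_i(x)\psi=\sum_j\mathbb EH_{ij}(x,X_j)\psi_j(X_j)$. Then
$$
\|h_i(x)\|\le B,\qquad\sum_i\mathbb E\,h_i(X_i)h_i(X_i)^*\preceq\sigma^2I,\qquad\sum_i\mathbb E|h_i(X_i)\psi|^2=\|G\psi\|_2^2.
$$
Let $t=\sigma+\sqrt sB$ and $Q=g(G)$, where $g(\lambda)=\lambda^{-1}1_{|\lambda|>t}$. Thus $\|Q\|\le1/t$, $\|GQ\|\le1$ and $\|G-GQG\|\le t$. The operator $GQG$ has the degenerate kernel
$$
\widehat H_{ij}(x,y)=h_i(x)Qh_j(y)^*,\qquad\text{with }\ \widehat H_{ij}(x,y)^*=\widehat H_{ji}(y,x).
$$
We have $\|\widehat H_{ij}\|\le B^2/t\le B/\sqrt s$. For a unit vector $u$,
$$
\sum_j\mathbb E|\widehat H_{ij}(x,X_j)u|^2\le\frac{B^2\sigma^2}{t^2}\le B^2,\qquad\sum_j\mathbb E|\widehat H_{ij}(x,X_j)^*u|^2\le\|h_i(x)^*u\|_2^2 .
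$$
The last quantity is at most $B^2$. Its integral in $x$, summed over $i$, is at most $\sigma^2$. Furthermore,
$$
|\langle\varphi_i(x),\widehat H_{ij}(x,y)^*\psi_j(y)\rangle|\le t^{-1}\|h_j(y)^*\varphi_i(x)\|_2\,\|h_i(x)^*\psi_j(y)\|_2 .
$$
Summing, integrating and applying Cauchy–Schwarz shows that the operator with kernel $\widehat H_{ij}(x,y)^*$ has norm at most $\sigma^2/t\le t$. A similar bound for a partial transpose appears in [3, Proposition 1.3].

Set $\widetilde H_{ij}=H_{ij}-\widehat H_{ij}+\widehat H_{ij}^*$ for $i\ne j$, and $\widetilde H_{ii}=0$. Deleting the diagonal blocks at most doubles an operator norm, so the estimates above give:

- $\|\widetilde H_{ij}\|\le M+2B/\sqrt s$ and $\|\sum_{i\neq j}\mathbb E\widetilde H_{ij}^*\widetilde H_{ij}\|\le9\sigma^2$;
- if either index and its argument are fixed, the sums of $\mathbb E\widetilde H_{ij}^*\widetilde H_{ij}$ and of $\mathbb E\widetilde H_{ij}\widetilde H_{ij}^*$ over the other index have norm at most $9B^2$;
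- the operator on $\mathcal H_1$ with kernel $\widetilde H$ has norm at most $4t$.

Let $Y_i(x)=\sum_{j\ne i}\widetilde H_{ij}(x,X_j)$. Then $\langle v,D_iv\rangle=\operatorname{Re}\langle v,(Y_i(X_i)-Y_i(X_i'))v\rangle$. So the supremum in (ii) is at most $2\|\Phi\|$, where
$$
\Phi=\sum_i\Big(Y_i(X_i)^*Y_i(X_i)+\mathbb E'\,Y_i(X_i')^*Y_i(X_i')\Big)
$$
is nonnegative definite and has degree at most 3.

Let $\psi\in\mathcal H$ be a unit vector of degree at most $3s$. Apply (5.1) to the maps $\Phi_j(y):u\mapsto(\widetilde H_{ij}(\cdot,y)u)_i$ from $\mathbb C^d$ to $\mathcal H_1$. Their three parameters are at most $3\sigma$, $4t$ and $3B$, so
$$
\sum_i\|Y_i(X_i')\psi\|_2^2\le C\omega_s^2/s .
$$
Exchanging $X_i$ with $X_i'$, and then using (5.1) conditionally on both, gives
$$
\|Y_i(X_i)\psi\|_2=\|Y_i(X_i')\psi^{(i)}\|_2\le\|Y_i(X_i')\psi\|_2+C(\sqrt sB+sM)\|\psi-\psi^{(i)}\|_2 .
$$
Since $\sum_i\|\psi-\psi^{(i)}\|_2^2\le6s$, we conclude that $\mathbb E\langle\psi,\Phi\psi\rangle\le C\omega_s^2/s$. Lemma 5.2 proves (ii).

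(iii) Regard $\xi=(U,D_1,\dots,D_n)$ as a column vector. It is homogeneous of degree 2 in $(X,X')$, and $|\xi|^2=\Theta$. Each kernel occurs in it a bounded number of times, so Cauchy–Schwarz gives $[\xi]_{abc}\le C\sqrt d\,\omega_1$. By Lemma 5.1, $\mathbb E\Theta|\phi|^2\le Cd\omega_1^2\|\phi\|_2^2$ for every scalar $\phi$ of degree 2. Sum this over the coordinates $\phi$ of $\xi$, and use $\mathbb E\Theta\le3d\sigma^2$. ∎

The next lemma controls second-order effects of resampling. The direct bound through $\|\sum_i\mathbb E'D_i^2\|$ is not sufficient, because that quantity can have order $\|G\|^2$.

**Lemma 5.7.** *There is an absolute constant $\kappa_0\in(0,1]$ with the following property. If $\omega_s\le\kappa_0$, $E\in\mathbb R$ and $R=(U-E-\mathrm i)^{-1}$, then*
$$
\Pr\Big(\Big\|\sum_i\mathbb E'(R-R^{(i)})(R-R^{(i)})^*\Big\|>Cs\Big)\le Cd^{3/2}e^{-s}.
$$

*Proof.* Let $\mathcal LF=\sum_i\mathbb E'(F-F^{(i)})$. This operation multiplies the part of degree $l$ by $l$. The matrix in the statement equals
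$$
R(\mathcal LR)^*+(\mathcal LR)R^*-\mathcal L(RR^*).
$$
Since $\|R\|\le1$ and $RR^*=\operatorname{Im}R$, its norm is at most $3\|\mathcal LR\|$. We first bound a difference quotient that approximates $\mathcal LR$. This avoids any dependence on $n$.

Put $L=3s$ and $\tau=e^{-2s}$. Choose $\kappa_0$ so that Lemma 5.3 gives $\|(U-\mathbf G)\pi_{\le L}\|\le e^{-4}$. Let $F$ be $\operatorname{Re}R$ or $\operatorname{Im}R$. The formula $R=\mathrm i\int_0^\infty e^{-t}e^{-\mathrm it(U-E)}dt$, its adjoint, and Lemma 5.4 imply
$$
\|\pi_{\ge b}F\pi_{\le a}\|\le e^{-2(b-a)},\qquad0\le a\le b\le L+1.\tag{5.5}
$$
The same bound holds on functions of $(X,X')$ graded by total degree. Indeed, $F$ does not depend on $X'$, so fixing the degree $c$ in $X'$ reduces the claim to the pair $(a-c,b-c)$.

Let $X^\tau$ be obtained by replacing each $X_i$ by $X_i'$ independently with probability $1-e^{-\tau}$. Set $\Psi=(F-e^{-\tau\mathcal L}F)/\tau$. The pair $(X,X^\tau)$ is exchangeable, so
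$$
\tau\,\mathbb E\langle\varphi,\Psi\psi\rangle=\mathbb E\langle\varphi,F\psi\rangle-\mathbb E\langle\varphi(X^\tau),F(X)\psi(X^\tau)\rangle.\tag{5.6}
$$
For $\varphi\in\mathcal H_b$ and $\psi\in\mathcal H_a$, write $\Delta\psi=\psi(X^\tau)-\psi(X)$, and similarly for $\varphi$. The right side of (5.6) becomes
$$
(2-e^{-\tau a}-e^{-\tau b})\,\mathbb E\langle\varphi,F\psi\rangle-\mathbb E\langle\Delta\varphi,F\Delta\psi\rangle .
$$
Given the set of replaced indices, $\Delta\psi$ is homogeneous of degree $a$ in $(X,X')$. Also, $\|\Delta\psi\|_2^2\le2\tau a\|\psi\|_2^2$. Applying (5.5) to this expression, and directly to (5.6), we obtain for $a,b\le L$
$$
\|\pi_b\Psi\pi_a\|\le4Le^{-2|a-b|},\qquad\|\pi_{>L}\Psi\pi_a\|\le2\tau^{-1}e^{-2(L-a)}.
$$

Let $\Pi$ be the spectral projection of $\Psi$ onto $\{|\lambda|\ge10L\}$, and let $y=\max_{a\le L}e^{L-a}\|\Pi\pi_a\|$. For $a\le L$,
$$
10L\|\Pi\pi_a\|\le\|\Pi\Psi\pi_a\|\le4L\sum_{b\le L}e^{-2|a-b|}\|\Pi\pi_b\|+2\tau^{-1}e^{-2(L-a)} .
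$$
As $4\sum_{k\in\mathbb Z}e^{-|k|}<9$, this yields $10Ly\le9Ly+2/\tau$. Hence $\|\Pi\pi_0\|\le2e^{-s}$, and $\Pr(\|\Psi\|\ge30s)\le\mathbb E\operatorname{tr}\Pi\le4de^{-2s}$. Combining the real and imaginary parts,
$$
\Pr\Big(\Big\|\frac1\tau\int_0^\tau e^{-u\mathcal L}\mathcal LR\,du\Big\|>60s\Big)\le8de^{-2s}.\tag{5.7}
$$

It remains to compare this average with $\mathcal LR$. For Hermitian $V$ and $D$, put $\varrho(V)=(V-E-\mathrm i)^{-1}$ and
$$
\Omega(V,D)=\varrho(V-D)-\varrho(V)-\varrho(V)D\varrho(V)=\varrho(V)D\varrho(V-D)D\varrho(V).
$$
The derivative of $\Omega$ in $D$ has norm at most $2\|D\|$, by the first expression. Its derivative in $V$ has norm at most $3\|D\|^2$, by the second. Since $\sum_i\mathbb E'D_i=2U$,
$$
-\mathcal LR=2RUR+\sum_i\mathbb E'\,\Omega(U,D_i).
$$
Now regard $\xi=(U,D_1,\dots,D_n)$ as a function of $X$ with values in the Hilbert space of square-integrable functions of $X'$. Then $|\xi(X)|^2=\mathbb E'\Theta$. The derivative bounds and Cauchy–Schwarz give
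$$
\|\mathcal LR(x)-\mathcal LR(z)\|\le C\big(1+|\xi(x)|+|\xi(z)|\big)^2\,|\xi(x)-\xi(z)| .
$$
Since $\xi$ has degree at most 2, we have $\mathbb E|\xi(X)-\xi(X^u)|^2\le4u\,\mathbb E\Theta$. Lemma 5.6(iii) therefore gives
$$
\mathbb E\|\mathcal LR-e^{-u\mathcal L}\mathcal LR\|\le Cd^{3/2}\sqrt u.
$$
By Markov's inequality, the average in (5.7) is within 1 of $\mathcal LR$ except with probability $Cd^{3/2}e^{-s}$. ∎

#### 5.2.3. Proof of part (b).

As in [6], we measure the distance to the spectrum through the norm of a resolvent. Let $s=k_0r$, where $k_0$ is a large absolute integer. Rescale the kernels so that $\omega_s=\kappa$, where $\kappa\le\kappa_0$ is a small absolute constant. Fix $E\in\Sigma_r$, and put
$$
R=(U-E-\mathrm i)^{-1},\qquad\zeta=\|R\|=\big(1+\operatorname{dist}(E,\operatorname{spec}U)^2\big)^{-1/2}\in(0,1].
$$
Let $v$ be a unit eigenvector of $U$ for an eigenvalue nearest to $E$. The identity $R^{(i)}-R=R^{(i)}D_iR$ gives $|\zeta-\zeta^{(i)}|\le\|D_i\|$ and
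$$
\zeta-\zeta^{(i)}\le|\langle v,R^{(i)}D_iRv\rangle|\le|\langle v,D_iv\rangle|+\|D_i\|\,|(R-R^{(i)})^*v|.\tag{5.8}
$$

We use the entropy method [5, Chapters 4–6]. Write $\operatorname{Ent}W=\mathbb EW\log W-\mathbb EW\log\mathbb EW$. Entropy is subadditive over independent coordinates, and $\operatorname{Ent}W\le\operatorname{Cov}(W,\log W)$ by Jensen's inequality. These two facts give, for real $\lambda$,
$$
\operatorname{Ent}e^{\lambda\zeta}\le\lambda^2\,\mathbb E\sum_i(\zeta-\zeta^{(i)})_+^2\max\big(e^{\lambda\zeta},e^{\lambda\zeta^{(i)}}\big).
$$

Let $|\lambda|\le s/16$. Let $\mathcal A$ be the event on which the upper bounds in Lemma 5.6(i), (ii) and Lemma 5.7 all hold. The last two of these conditions depend on $X$ only. On $\mathcal A$, the maximum above is at most $Ce^{\lambda\zeta}$. Insert $\|D_i\|\le C\kappa/s$ into (5.8) and integrate over $X'$. This shows that $\mathcal A$ contributes at most $C\kappa^2s^{-1}\mathbb Ee^{\lambda\zeta}$ to the expectation.

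On the complement, use $\sum_i(\zeta-\zeta^{(i)})^2\le\Theta$, and bound the maximum by $e^{|\lambda|}\mathbb Ee^{\lambda\zeta}$. Since $\Pr(\mathcal A^c)\le Cd^{3/2}e^{-s}$, Lemma 5.6(iii) gives $\mathbb E\Theta1_{\mathcal A^c}\le Cd^2e^{-s/2}$. Altogether,
$$
\operatorname{Ent}e^{\lambda\zeta}\le\lambda^2\Big(\frac{C\kappa^2}s+Cd^2e^{-s/4}\Big)\mathbb Ee^{\lambda\zeta}\le\frac{\lambda^2}s\,\mathbb Ee^{\lambda\zeta},
$$
provided $\kappa$ is small and $k_0$ is large. Herbst's argument yields $\log\mathbb Ee^{\lambda(\zeta-\mathbb E\zeta)}\le\lambda^2/s$. Taking $\lambda=\pm s/16$ and $k_0\ge1280$, we get for either sign
$$
\Pr\big(\pm(\zeta-\mathbb E\zeta)\ge1/8\big)\le e^{-s/256}\le e^{-5r}.
$$

For small $\kappa$, Lemma 5.5 shows that $\zeta>7/8$ with probability at least $e^{-4r}$. This forces $\mathbb E\zeta\ge3/4$. Hence $\zeta>5/8$, and so $\operatorname{dist}(E,\operatorname{spec}U)<2$, with probability at least $1-e^{-5r}$. In the original scale, this distance bound is $2\omega_s/\kappa\le C\omega_r$.

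By (2.1), $\Sigma_r\subseteq[-r\sqrt d\,\sigma,\,r\sqrt d\,\sigma]$. A maximal $r\sigma$-separated subset of $\Sigma_r$ therefore has at most $2\sqrt d+1\le e^{4r}$ points. A union bound over this subset proves (b). ∎

#### 5.2.4. Proof of part (c).

Write $d_H(\operatorname{spec}U,\Sigma_p)=\max(\Delta_1,\Delta_2)$, where
$$
\Delta_1=\max_{\lambda\in\operatorname{spec}U}\operatorname{dist}(\lambda,\Sigma_p),\qquad\Delta_2=\sup_{E\in\Sigma_p}\operatorname{dist}(E,\operatorname{spec}U).
$$
By (a), $\Pr(\Delta_1\ge\delta)\le(t/\delta)^{2p}$ with $t=Cd^{1/2p}\omega_p$. Hence $\mathbb E\Delta_1^p\le2t^p$.

Let $r=\max(p,\lceil\log(ed)\rceil)$. Since $\Sigma_p\subseteq\Sigma_{kr}$, part (b) gives $\Pr(\Delta_2>Ck^2\omega_r)\le e^{-kp}$ for all integers $k\ge1$. Hence $(\mathbb E\Delta_2^p)^{1/p}\le C\omega_r$. Finally, $\omega_r\le(r/p)^2\omega_p\le Cd^{1/2p}\omega_p$. ∎

### 5.3. Calculations for Examples 1 and 2.

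In Example 1, $A_{ij}^2$ is the coordinate projection onto the sets that contain exactly one of $i,j$. Thus $\sum_{i\ne j}A_{ij}^2=2k(n-k)I$.

Conjugating $U$ by the diagonal matrix with entries $\prod_{i\in T}\varepsilon_i$ gives the adjacency matrix of the Johnson graph on $k$-subsets. This graph is $k(n-k)$-regular, so $\|U\|=\lambda_{\max}(U)=k(n-k)$.

The matrix $G$ is the adjacency matrix of the graph on pairs $(i,T)$ in which two distinct pairs are joined when $T\triangle\{i\}=T'\triangle\{j\}$. This graph is a disjoint union of cliques. A clique has $n-k+1$ vertices when the common set has size $k-1$, and $k+1$ vertices when it has size $k+1$. Hence $\|G\|=n-k$.

By (2.1), $\max\Sigma_k\le(k-1)(n-k)$. So the top eigenvalue of $U$ is at distance at least $n-k$ from $\Sigma_k$. On the other hand,
$$
d^{1/2k}\sigma\le\sqrt{en/k}\,\sqrt{2k(n-k)}\le4(n-k).
$$

In Example 2, $\sigma\to1$, $B\le n^{-1/2}$ and $M=1/n$. The matrix $U$ is a scalar multiple of the identity, with $\mathbb E\|U\|^2\le1/2$. The matrix $nG_l$ is the adjacency matrix of the Johnson graph on $l$-subsets, tensored with $I_d$. Thus $\lambda_{\max}(G_{p-1})=(p-1)(n-p+1)/n\to p-1$, which gives the claim.

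## References

[1] R. Adamczak. Moment inequalities for U-statistics. *Ann. Probab.* 34 (2006).

[2] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. *Comm. Amer. Math. Soc.* 6 (2026).

[3] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[4] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34 (2024).

[7] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34 (1973).

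[8] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[9] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000.

[10] M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4 (2020).

[11] P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.* 37 (2024).

[12] S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. *Electron. J. Probab.* 24 (2019). arXiv:1801.05921.

[13] A. S. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. In *Proceedings of FOCS*, 2019.

[14] H. Xu, S. Fu, Y. Qiao and D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.
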